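# Duopoly Versus Monopoly in Cross-Silo Federated Learning: A Counterexample and a Short Corrected Comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Ke, and Liu compare a duopoly of federated learning clients with two separate monopolies. Their main theorem states that, for uniform customers, concave accuracies, and convex privacy costs, competition lowers total profit, improves the global model at low cost, and worsens it at high cost. We show that this theorem is false as printed: one explicitly solvable instance reverses all three conclusions. We then give short proofs of replacements for uniform customers. Competition lowers total profit if the smallest attainable local accuracy exceeds a fraction $\rho^*\approx0.6175$ of the largest, and this constant is sharp. Under additional smoothness, monotonicity, and diminishing-returns assumptions, competition cannot improve the global model if extra data, at the duopoly equilibrium, help the weaker client at least as much as the stronger one. It cannot worsen the model if they help the weaker client sufficiently little. These comparisons hold for pure equilibria at every positive cost level.**

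***Index Terms*—Federated learning, business competition, vertical differentiation, comparative statics, counterexample.**

## I. Introduction

In cross-silo federated learning (FL), a few organizations train one model together and may then sell services based on it to the same customers. A client that contributes data therefore improves its rival's product as well as its own. Huang, Ke, and Liu [1] model this as a three-stage game and compare it with a benchmark in which each client has its own market. Their main result is the following.

*Claim 1 ([1, Theorem 4], restated):* Suppose that valuations are uniform, accuracies are concave, and privacy costs are convex. Let $\mu_1,\mu_2$ be the clients' privacy sensitivities. Relative to the monopoly benchmark, the duopoly has

- (i) lower total client profit;
- (iia) a better global model whenever $\max\{\mu_1,\mu_2\}$ is below some positive threshold;
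- (iib) a worse global model whenever $\min\{\mu_1,\mu_2\}$ is above some threshold.

Anyone seeking a simpler proof of this statement must first settle the following question.

**Key Question 1:** *Do the stated assumptions imply Claim 1?*

They do not, whether the comparisons are read strictly or weakly. **We therefore do not prove Claim 1 at full strength. We disprove each of its parts.** This raises a second question.

**Key Question 2:** *Under which additional hypotheses do its conclusions hold, and how simply can they be proved?*

### A. Solutions and Key Contributions

We write both duopoly revenues in terms of one function of the accuracy ratio. The positive results then follow without solving the data contribution game. Customers are uniform throughout, and no result of [1] is used in a proof.

- *A Counterexample:* One instance with unique, dominant-strategy equilibria reverses (i), (iia), and (iib) (Theorem 1).
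- *A Sharp Profit Comparison:* Part (i) holds if all local accuracies lie in an interval $[\rho K,K]$ with $\rho>\rho^*\approx 0.6175$. It can fail for every $\rho<\rho^*$ (Theorem 2).
- *A Global Model Comparison:* For smooth increasing accuracies with diminishing returns, we give one condition on the accuracy gap under which competition helps and one under which it hurts (Theorem 3). With further conditions near full and zero contribution, these recover the threshold statements (iia) and (iib), apart from ties at those two points (Corollary 1).

We work from the published main text of [1] and have not seen its online appendix. We thus make no claim about the length of the argument given there or about which step fails.

Section II discusses earlier work, and Section III sets up the model. Section IV solves the pricing stages, and Section V compares the two markets. Section VI evaluates the counterexample, and Section VII concludes. All proofs are in the Appendix.

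## II. Related Work

### A. Cross-Silo FL

The model and the question are due to [1]. The closest later work is by Werner, Karimireddy, and Jordan [2], who use the same revenue functions to design a training scheme in which neither firm loses revenue. They compute the partial derivatives of these revenues and observe that both firms gain when the stronger model improves. Our Lemma 1 is a quantitative version of that observation, measured against the monopoly incentive.

Huang, Dachille, and Liu [3] show that FL can deter collaboration by making competitors' models too similar. Data sharing between competitors under other demand models is studied in [4], [5]. We know of no earlier correction of Claim 1.

### B. Business Competition

The pricing stage is the vertical differentiation model in the tradition of Shaked and Sutton [6]. Its solution for an uncovered market is classical; see Choi and Shin [7] and Wauthy [8]. We reprove it only for completeness.

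The proof of Theorem 3 adapts a standard argument for aggregative games: if the aggregate rises, some player's action rises, and that player's first-order conditions give a contradiction. See Corchón [9] and Acemoglu and Jensen [10] for this type of comparative statics.

## III. Model

### A. Clients and Customers

Client $n\in\{1,2\}$ contributes $z_n\in[0,D_n]$ units of data, where $D_n>0$. Write $X=[0,D_1]\times[0,D_2]$, $D=(D_1,D_2)$, and $\partial_n=\partial/\partial z_n$. A profile $z\in X$ determines a global accuracy $A^g(z)\in[0,1]$ and local accuracies $A_n(z)\in(0,1]$.

Client $n$ pays the privacy cost $C_n(z_n)=\mu_nf_n(z_n)$, where $\mu_n>0$ and $f_n$ is increasing. We normalize $f_n(0)=0$.

Customers have total mass one. A customer of type $\theta$ obtains $\theta A_n-p_n$ by buying from client $n$ at price $p_n\ge0$, and obtains zero by not buying.

### B. Three-Stage Game and Benchmark

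In the *duopoly*, clients choose contributions in Stage I and prices in Stage II. In Stage III, each customer buys from at most one client. Profit is revenue minus privacy cost.

In the *monopoly benchmark* of [1, Sec. IV-C], the clients still train together and choose contributions simultaneously. However, each sells alone to a market of mass $1/2$.

Throughout, equilibrium means pure Nash equilibrium. We write $x$ for a Stage I equilibrium of the duopoly and $y$ for one of the benchmark. The general results apply to every such pair and do not assert that one exists. In the examples, we prove existence.

### C. Assumptions

The first two assumptions are the hypotheses of Claim 1.

*Assumption 1:* Types are uniform on $[0,\theta_{\max}]$.

Dividing all payoffs by $\theta_{\max}$ only rescales $\mu_n$, so we take $\theta_{\max}=1$.

*Assumption 2:* The functions $A_1,A_2,A^g$ are concave, and $f_1,f_2$ are convex.

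The next two assumptions are additional to Claim 1. Our counterexamples satisfy them as well.

*Assumption 3 (Regularity):* The functions $A_1,A_2$ are $C^1$ on $X$ and nondecreasing. The function $A^g$ is strictly increasing in each coordinate. Each $f_n$ is $C^1$, convex, and strictly increasing.

*Assumption 4 (Diminishing Returns):* For each $n$, if $z_n\ge z_n'$ and $A^g(z)\ge A^g(z')$, then $\partial_nA_n(z)\le\partial_nA_n(z')$.

Under Assumption 3, Assumption 4 holds if each $A_n$ is concave and additively separable. It also holds if each $A_n$ is concave and all three accuracies depend only on $z_1+z_2$.

## IV. Solving Duopoly Competition

### A. Stages III and II: Purchasing and Pricing

Let $a=\max\{A_1,A_2\}$, $b=\min\{A_1,A_2\}$, and $r=b/a$. We call the client with accuracy $a$ the *leader* and the other client the *follower*. Define

$$k(r)=\frac{1-r}{(4-r)^2},\qquad \kappa(r)=-k'(r)=\frac{2+r}{(4-r)^3}.$$

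On $[0,1]$, $k$ decreases from $1/16$ to $0$, while $\kappa$ is positive and increasing.

*Proposition 1 (Equilibrium Revenues; cf. [7], [8]):* Under Assumption 1, a price equilibrium exists, and every price equilibrium gives the duopoly revenues

$$R_{\rm leader}=4a\,k(r),\qquad R_{\rm follower}=b\,k(r).\tag{1}$$

In the benchmark, client $n$ earns revenue $A_n/8$.

The revenues (1) agree with [1, Eq. (16)].

### B. Stage I: Data Contribution

Client $n$ maximizes $R_n-C_n$ in the duopoly and $A_n/8-C_n$ in the benchmark. The relevant comparison is therefore between $\partial_nR_n$ and $\partial_nA_n/8$.

*Definition 1 (Effect of Data on the Gap):* Let $A_1(z)\ne A_2(z)$. We say that

- data *widen the gap* at $z$ if $\partial_nb\le \frac{r^2}{4}\,\partial_na$ at $z$ for both $n$;
- data *narrow the gap* at $z$ if $\partial_nb\ge\partial_na$ at $z$ for both $n$.

*Lemma 1 (Marginal Incentives):* Under Assumptions 1 and 3, the following hold at $z$ for both clients.

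- (a) If data widen the gap, then $\partial_nR_n\ge\frac3{16}\,\partial_nA_n$.
- (b) If data narrow the gap, then $\partial_nR_n\le\lambda\,\partial_nA_n$ for some $\lambda=\lambda(z)\in(0,\frac18)$.

## V. Duopoly Versus Monopoly

### A. Failure of the Original Comparison

Consider the instance with $D_n=1$, $f_n(t)=t^2$, $\mu_1=\mu_2=\mu$, and

$$A(z)=1-\frac{(1-z_1)^2+(1-z_2)^2}{4},\qquad A_1=A,\qquad A_2=A^g=\frac A4.\tag{2}$$

*Theorem 1 (Counterexample):* Instance (2) satisfies Assumptions 1–4. For every $\mu>0$, each of the two Stage I games has a unique equilibrium, in strictly dominant strategies. Relative to the benchmark, the duopoly has

- (i) strictly *higher* total profit for every $\mu>0$;
- (iia) a strictly *worse* global model for all sufficiently small $\mu$;
- (iib) a strictly *better* global model for all sufficiently large $\mu$.

**Insights:** Theorem 1 answers Key Question 1. A duopoly leader reaches the whole population, whereas a monopolist reaches half of it. With a weak rival, the leader earns more and contributes more than it would in the benchmark, while the follower contributes less. In (2), the leader's response dominates at high cost and the follower's at low cost.

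*Remark 1:* The quadratic cost is inessential. In the variables $s_n=z_n^2$, the same game has linear costs $\mu s_n$ and the concave increasing accuracy $A=\frac12+\frac14\sum_n(2\sqrt{s_n}-s_n)$. Thus Claim 1 also fails for the linear costs used in the experiments of [1].

### B. Clients' Total Profit

By (1), total duopoly revenue is $a\tau(r)$, where $\tau(r)=(4+r)k(r)$. This function decreases from $1/4$ to $0$, since $\tau'(r)=-(4+11r)/(4-r)^3$. Let $\rho^*\approx0.6175$ be the unique solution in $(0,1)$ of $\tau(\rho)=\rho/4$, or equivalently of

$$\rho^3-4\rho^2+28\rho-16=0.$$

*Theorem 2 (Profit Comparison):* Let Assumption 1 hold.

- (a) Suppose that all values of $A_1$ and $A_2$ lie in $[\rho K,K]$, with $K>0$ and $\rho>\rho^*$. Then total profit is strictly lower at $x$ in the duopoly than at $y$ in the benchmark.
- (b) For every $\rho\in(0,\rho^*)$, some instance satisfying Assumptions 1–4 has local accuracies in $[\rho,1]$, has equilibria in both games, and gives strictly higher total profit in the duopoly.

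**Insights:** Part (a) needs no concavity or smoothness and holds at every cost level. It applies, for example, whenever both local models are always at least $62\%$ accurate.

*Remark 2:* One might instead read Claim 1(i) as a comparison at the same contribution profile. It then asserts $\tau(r)<(1+r)/8$, which is equivalent to $r^3+r^2+32r>16$. This fails for $r$ below approximately $0.4889$.

### C. Global Model Accuracy

A *corner* of $X$ is a point with $z_n\in\{0,D_n\}$ for both $n$.

*Theorem 3 (Model Comparison):* Let Assumptions 1, 3, and 4 hold, with any $\mu_1,\mu_2>0$. Suppose that $x$ and $y$ are not the same corner.

- (a) If data widen the gap at $x$, then $A^g(x)>A^g(y)$.
- (b) If data narrow the gap at $x$, then $A^g(x)<A^g(y)$.

In the excluded case, the two global models have equal accuracy.

**Insights:** Theorem 3 locates the effect of competition in who benefits from extra data. Suppose that the accuracies are concave functions of $z_1+z_2$ satisfying Assumption 3. If the local accuracies differ by a nonzero constant, competition never improves the global model, however low the costs are. If the follower's accuracy is constant and below the leader's, competition never worsens it, however high the costs are. The two conditions are not exhaustive, and instance (2) lies between them.

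Thresholds of the kind in Claim 1 appear when the conditions hold near the ends of the contribution range.

*Corollary 1 (Cost Thresholds):* Let Assumptions 1, 3, and 4 hold.

- (a) Suppose that each $R_n$ is strictly increasing in $z_n$ and that data widen the gap throughout a neighborhood of $D$. Then there is $\underline\mu>0$ such that $\max_n\mu_n\le\underline\mu$ implies $A^g(x)>A^g(y)$ or $x=y=D$.
- (b) Suppose that data narrow the gap throughout a neighborhood of $0$. Then there is $\bar\mu$ such that $\min_n\mu_n\ge\bar\mu$ implies $A^g(x)<A^g(y)$ or $x=y=0$.

The next result explains why ties must be allowed.

*Proposition 2 (Extreme Costs):* Let Assumptions 1 and 3 hold.

- (a) If $\partial_nA_n>0$ on $X$ for both $n$, then $y=D$ whenever $\max_n\mu_n$ is small enough. Hence $A^g(x)\le A^g(y)$.
- (b) If $f_n'(0)>0$ for both $n$, then $x=y=0$ whenever $\min_n\mu_n$ is large enough.

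Thus, with linear costs and positive marginal accuracies, the strict forms of (iia) and (iib) fail in every regular instance. The weak form of (iib) then holds, with equality.

*Remark 3:* Giving each monopolist a market of mass one, instead of $1/2$, does not rescue the equilibrium comparisons. It does make the fixed-profile reading in Remark 2 true. Appendix C verifies both statements.

## VI. Numerical Results

Table I evaluates the closed-form equilibria of instance (2), derived in Appendix B. No proof relies on these values.

**TABLE I: Equilibrium Outcomes in Instance (2)**

| $\mu$ | $4A^g$, duopoly | $4A^g$, monopoly | Total profit, duopoly | Total profit, monopoly |
|---|---|---|---|---|
| $0.01$ | $0.853$ | $0.907$ | $0.186$ | $0.134$ |
| $0.1$ | $0.660$ | $0.640$ | $0.137$ | $0.094$ |

*Observation 1:* The duopoly earns more in both rows. Its global model is worse at the lower cost and better at the higher cost.

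This does not contradict the MNIST and CIFAR-10 experiments of [1], which concern particular accuracy curves and finite cost ranges.

## VII. Conclusion

Uniform valuations, concave accuracies, and convex costs imply none of the three parts of [1, Theorem 4]. The profit comparison holds under a sharp bound on the range of local accuracies. Under regularity and diminishing returns, the model comparison holds at every cost level when data widen or narrow the gap in the sense of Definition 1. We leave open a general comparison between these two regimes, where the clients' incentives can move in opposite directions.

## Appendix

### A. Proof of Proposition 1

A monopolist earns $\max_p\frac12p(1-p/A_n)=A_n/8$.

In the duopoly, first let $a>b$. Denote the leader's price by $p$ and the follower's by $q$, and put $t=(p-q)/(a-b)$. Comparing customer payoffs gives the demands

$$\bigl(1-\max\{t,p/a\}\bigr)^+\quad\text{and}\quad\bigl(\min\{1,t\}-q/b\bigr)^+.$$

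The revenues are therefore at most $p(1-t)^+$ and $q(t-q/b)^+$. Each bound is maximized in the client's own price when

$$2p=a-b+q,\qquad 2aq=bp.\tag{3}$$

The solution of (3) is

$$p=\frac{2a(a-b)}{4a-b},\qquad q=\frac{b(a-b)}{4a-b}.$$

It satisfies $0<q/b<p/a<t<1$, so both bounds are attained. Hence it is an equilibrium, and substitution gives (1).

Conversely, consider any equilibrium. The leader can earn positive revenue at price $(a-b)/2$, so $p>0$ and $t<1$. The follower can then earn positive revenue at a small price, so $0<q/b<t$. The inequality $q/b<t$ is equivalent to $p/a<t$. Both bounds are therefore attained near $(p,q)$, and the first-order conditions are (3).

If $a=b$, zero prices form an equilibrium. At any price pair with positive total revenue, one client receives at most half of that revenue and could take almost all of it by undercutting. Equilibrium revenues are thus zero, in agreement with $k(1)=0$. ∎

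### B. Proof of Theorem 1

The function $A$ is smooth, separable, concave, and strictly increasing on $[0,1]^2$, with values in $[\frac12,1]$. Hence Assumptions 1–4 hold.

Since $r=1/4$ everywhere and $k(1/4)=4/75$, client $n$'s payoff in either game is $w_nA(z)-\mu z_n^2$, where

$$(w_1,w_2)=\Bigl(\frac{16}{75},\frac1{75}\Bigr)\ \text{in the duopoly},\qquad (w_1,w_2)=\Bigl(\frac18,\frac1{32}\Bigr)\ \text{in the benchmark}.$$

Whatever the other client does, the unique maximizer is

$$z_n=\frac{w_n}{w_n+4\mu}.$$

*Part (iia).* As $\mu\to0$,

$$\frac{1-A}{4\mu^2}=\sum_n\frac1{(w_n+4\mu)^2}\longrightarrow\frac1{w_1^2}+\frac1{w_2^2}.$$

The limit exceeds $75^2$ in the duopoly and equals $1088$ in the benchmark. So the duopoly model is worse for all small $\mu$.

*Part (iib).* As $\mu\to\infty$,

$$\mu\Bigl(A-\frac12\Bigr)=\frac\mu4\sum_n(2z_n-z_n^2)\longrightarrow\frac{w_1+w_2}{8}.$$

Since $17/75>5/32$, the duopoly model is better for all large $\mu$.

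*Part (i).* Put $\varphi=2y_1-y_1^2\in[0,1]$. Since $y_2\le y_1$, we have $A(y)\le(1+\varphi)/2$. Total benchmark profit is therefore at most

$$\tfrac5{64}(1+\varphi)-\mu y_1^2.$$

In the duopoly, client 2 secures a nonnegative profit by contributing zero. Client 1, by contributing $y_1$, secures at least

$$\tfrac4{75}(2+\varphi)-\mu y_1^2.$$

The second expression exceeds the first at $\varphi=0$, and also at $\varphi=1$ because $4/25>5/32$. Their difference is affine in $\varphi$, so it is positive on $[0,1]$. ∎

### C. Proof of Theorem 2 and Remark 3

*Part (a).* Each monopolist can contribute nothing and earn at least $\rho K/8$. Duopoly costs are nonnegative, so

$$\text{total duopoly profit}\le a\tau(r)\le K\tau(\rho)<\frac{\rho K}{4}\le\text{total benchmark profit}.$$

*Part (b).* For $\rho\in(0,1)$, take $D_n=1$, $f_n(t)=t^2$, $\mu_n=\mu$, and

$$A_1=\rho+(1-\rho)z_2,\qquad A_2=\rho,\qquad A^g=\frac{\rho(1+z_1+z_2)}3.\tag{4}$$

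Assumptions 1–4 hold. Neither monopolist affects its own revenue, so $y=0$ and total benchmark profit is $\rho/4$.

In the duopoly, $x_1=0$ for the same reason. Client 2 maximizes the continuous function $\rho\,k(\rho/A_1)-\mu z_2^2$, so an equilibrium exists. Its revenue is strictly increasing in $z_2$, so every maximizer tends to $1$ as $\mu\to0$. Total duopoly profit therefore tends to $\tau(\rho)$, which exceeds $\rho/4$ when $\rho<\rho^*$. ∎

*Remark 3.* With markets of mass one, monopoly revenue is $A_n/4$. We check each statement.

- In (4), benchmark profit becomes $\rho/2$, which is below $\tau(\rho)$ for small $\rho$. So (i) fails.
- In (2), the benchmark weights double, which only raises $y$. So (iia) still fails.
- In (4), client 2's duopoly revenue has slope $(1-\rho)/9>0$ at $z_2=0$, where its marginal cost is zero. Thus $x_2>0=y_2$ for every $\mu$, and (iib) fails. This holds for either market mass, and for $\rho$ arbitrarily close to $1$.
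- At a fixed profile, $\tau(r)\le\frac14<\frac{1+r}4$, so duopoly revenue is lower. ∎

### D. Proof of Lemma 1

Let a dot denote $\partial_n$, so that $\dot a,\dot b\ge0$. Differentiating (1) gives

$$\dot R_{\rm leader}=4k\dot a+4\kappa(r\dot a-\dot b),\qquad \dot R_{\rm follower}=k\dot b+r\kappa(r\dot a-\dot b).\tag{5}$$

*Part (a).* Since $\kappa$ is increasing, $k(r)+r\kappa(r)\ge k(0)=1/16$. Using $\dot b\le r\dot a/4$ for the leader and $r^2\dot a\ge4\dot b$ for the follower,

$$\dot R_{\rm leader}\ge(4k+3r\kappa)\dot a\ge\frac{3\dot a}{16},\qquad \dot R_{\rm follower}\ge\bigl(k+(4-r)\kappa\bigr)\dot b=\frac{3\dot b}{(4-r)^2}\ge\frac{3\dot b}{16}.$$

*Part (b).* Using $\dot b\ge\dot a$,

$$\dot R_{\rm leader}\le4\bigl(k-(1-r)\kappa\bigr)\dot a=\frac{(1-r)^2}{(1-r/4)^3}\cdot\frac{\dot a}8,\qquad \dot R_{\rm follower}\le k\dot b\le\frac{\dot b}{16}.$$

For $0<r<1$ we have $(1-r/4)^3\ge1-3r/4>(1-r)^2$. Both coefficients are therefore below $1/8$. ∎

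### E. Proof of Theorem 3

By Assumption 3, $C_n'$ is nondecreasing and is positive on $(0,D_n]$.

*Part (a).* Suppose that $A^g(x)\le A^g(y)$. Then some client $n$ satisfies

$$x_n\le y_n,\qquad x_n<D_n,\qquad y_n>0.$$

Indeed, if $x\ne y$, strict monotonicity of $A^g$ gives a coordinate with $x_n<y_n$. If $x=y$, this point is not a corner, and we take an interior coordinate.

This client could raise $x_n$ in the duopoly and could lower $y_n$ in the benchmark. The two first-order inequalities, Assumption 4, and Lemma 1(a) give

$$0<C_n'(y_n)\le\tfrac18\partial_nA_n(y)\le\tfrac18\partial_nA_n(x)<\tfrac3{16}\partial_nA_n(x)\le\partial_nR_n(x)\le C_n'(x_n)\le C_n'(y_n).$$

This is a contradiction.

*Part (b).* Suppose that $A^g(x)\ge A^g(y)$. In the same way, some $n$ satisfies $y_n\le x_n$, $y_n<D_n$, and $x_n>0$. Lemma 1(b) now gives

$$0<C_n'(x_n)\le\partial_nR_n(x)\le\lambda\,\partial_nA_n(x)<\tfrac18\partial_nA_n(x)\le\tfrac18\partial_nA_n(y)\le C_n'(y_n)\le C_n'(x_n).$$

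This is again a contradiction. In both chains, the middle inequality is strict because the terms to its left force $\partial_nA_n(x)>0$. ∎

### F. Proof of Corollary 1

Shrink the given neighborhood so that it contains only one corner. By Theorem 3, it suffices to show that every duopoly equilibrium lies in it once the costs are sufficiently extreme.

*Part (a).* Let $x^*$ be a limit of duopoly equilibria as $\max_n\mu_n\to0$. Revenues are continuous, so $x_n^*$ maximizes $R_n$ given the other coordinate of $x^*$. Strict monotonicity forces $x^*=D$. Compactness of $X$ gives the threshold.

*Part (b).* Contributing zero gives a nonnegative profit, so $\mu_nf_n(x_n)\le R_n(x)\le1/4$. Hence $x\to0$, uniformly over equilibria, as $\min_n\mu_n\to\infty$. ∎

### G. Proof of Proposition 2

*Part (a).* If $8\mu_nf_n'(D_n)<\min_X\partial_nA_n$, the benchmark payoff is strictly increasing in $z_n$. Thus $y=D$, and $D$ maximizes $A^g$.

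*Part (b).* As a function of $(A_1,A_2)$, each revenue in (1) is continuous. By (5), its partial derivatives are bounded off the diagonal. Hence $R_n$ and $A_n/8$ are Lipschitz on $X$, with a common constant $L$. If $\mu_nf_n'(0)>L$, client $n$'s payoff is strictly decreasing in $z_n$ in both games. ∎
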